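\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,float}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}\newcommand{\W}{\mathcal W}\newcommand{\B}{\mathcal B}
\newcommand{\Hc}{\mathcal H}\newcommand{\Tc}{\mathcal T}\newcommand{\Cc}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\nval}{n_{\rm val}}\newcommand{\npol}{n_{\rm pol}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\title{The Sample Complexity of Static Finite Model Uncertainty}
\author{Claude}
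\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Markov decision problems whose transition kernel is one of $N\ge2$ candidates and stays the same throughout. Each candidate is available only through a simulator. For large state spaces $\X$ and small $\varepsilon$, we prove that the number of simulator calls needed to learn the normalized robust value function to accuracy $\varepsilon$ is, up to universal constants,
\[
\frac{N|\X|^2|A|}{(1-\alpha)\varepsilon^2}\,\min\Big\{1,\frac{N}{\log|\X|}\Big\},
\]
where $A$ is the action set and $\alpha$ the discount factor. Up to logarithms, this is $|\X|$ times the cost of the rectangular relaxation solved by robust $Q$-learning. The lower bound holds for adaptive sampling and also for learning a policy. Empirical robust planning is optimal when $N\ge\log|\X|$. For $N=o(\log|\X|)$ it is not, and a debiased $Q$-iteration attains the optimal rate. The lower bound also shows that the transition-degree factor in known regret bounds for latent MDPs with context in hindsight cannot be removed.

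\medskip
\noindent\textbf{Keywords:} Markov decision processes; model uncertainty; non-rectangular ambiguity; sample complexity; minimax lower bounds
\end{abstract}
\maketitle

\section{Introduction}

A decision maker who does not know the dynamics of a Markov decision process (MDP) often has a short list of plausible models, each implemented as a simulator. A robust policy should perform well whichever model is correct.

\citet{SD} propose a $Q$-learning algorithm for this information setting. Following \citet{Iy} and \citet{NE}, they let nature choose a new candidate at every transition. This \emph{rectangular} formulation has a Bellman equation on the original state space. Their motivating example, however, has a single data-generating process that belongs to the list. In this \emph{static} problem nature chooses once, and the rectangular value is only a lower bound, possibly a very conservative one. We ask how much simulation is needed to solve the static problem itself.

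To see why the answer may change, consider an agent who observes a signal with many possible values and then bets on which of two models produced it. If nature may switch models after the signal, the signal is useless and its law need not be learned. If the model is fixed, the value of the bet is governed by the total variation distance between the two laws of the signal. Thus a rectangular Bellman update needs one expectation from each simulator, whereas a static update needs a nonsmooth function of all candidate laws jointly. With $N$ candidates this is a convex function of $N$ likelihoods, which is itself unknown and must be learned from the same data.

\subsection{Our contribution}
Write $S=|\X|$ and $H=1/(1-\alpha)$, and normalize values to $[0,1]$.
\begin{enumerate}
\item[1.)] We determine the minimax cost of learning the static robust value function. In the parameter range of Theorem~\ref{thm:main}, it is
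\begin{equation}\label{eq:rate}
\mathfrak n:=\kappa\,\frac{NS^2|A|H}{\varepsilon^2},\qquad \kappa:=\min\Big\{1,\frac N{\log S}\Big\},
\end{equation}
up to universal constants. The cost is quadratic in $N$ up to $N\approx\log S$ and linear afterwards.
\item[2.)] We prove the same lower bound for learning a policy. The rectangular problem costs $\widetilde O(NS|A|H/\varepsilon^2)$. Hence no algorithm solves the static problem at a cost linear in $S$, even for two candidates.
\item[3.)] We give an algorithm that improves on empirical robust planning by a factor of order $\log S/N$. \citet[Section~4.2]{SD} examine whether such planning can be outperformed and find an advantage on a family of three-state instances. In the static problem it can be outperformed in the worst case, by an unbounded factor.
\item[4.)] We derive the regret lower bound $\Omega\big(\sqrt{NS^2|A|K/\log S}\big)$ for $K$ episodes of a latent MDP with context in hindsight.
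\end{enumerate}

\subsection{Related work}
For a single MDP, the cost is $S|A|H/\varepsilon^2$ up to a logarithm in our normalization \citep{AMK}, and empirical planning attains it; see \citet{ZC} for the sharp form. A rectangular finite ambiguity set defines a turn-based stochastic game, so the bound quoted in~2.) follows for small $\varepsilon$ from \citet{SWYY}.

The static problem is known as a multiple-environment MDP \citep{RS,BR} or a multi-model MDP \citep{SKD}. That literature studies computation with known kernels. The closest learning results concern latent MDPs in which the model is revealed after each episode \citep{KECM}. \citet{ZWD} prove a worst-case regret bound with leading term $\widetilde O(\sqrt{N\Gamma S|A|K})$, where $\Gamma\le S$ is the largest number of successors of a state--action pair. Their lower bound has no factor $\Gamma$. Lower bounds containing a product of two alphabet sizes are known in other problems, namely reward-free exploration \citep{JKSY} and partially observed problems with unknown emissions \citep{LADZ}.

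Logarithmic gains over plug-in estimators are a familiar feature of functional estimation. The total variation distance between two laws on $S$ points can be estimated from order $S/(\varepsilon^2\log S)$ samples \citep{VV,JHW}, and a similar gain occurs for the entropy rate of a Markov chain \citep{HJLWWY}. We use the moment-matching method of \citet{LNS} and \citet{CL}, and the deconvolution kernels of \citet{SC}. Our use of subsampling to control adaptive reuse of data is in the spirit of \citet{Bl}. The new ingredients are an interpretation of the debiased Bellman operator as the operator of a nearby control problem, which gives the sharp dependence on $H$, and a multivariate moment construction for convex functions, which gives the sharp dependence on $N$.

\subsection{Structure}
Section~\ref{sec:setting} specifies the problem. Section~\ref{sec:alg} presents the algorithm and the main results. Section~\ref{sec:example} compares the algorithm with empirical robust planning. Appendix~\ref{app:latent} treats latent MDPs, and Appendix~\ref{app:proofs} contains all proofs.

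\section{Setting and specification of the problem}\label{sec:setting}

\subsection{Setting}
Let $\X$ and $A$ be finite sets with $S=|\X|$ and $|A|\ge2$. Let $\alpha\in(0,1)$ and $H=1/(1-\alpha)$. There are $N\ge2$ transition kernels $\PP^{(1)},\dots,\PP^{(N)}$ and a common reward function $r:\X\times A\times\X\to[0,1]$. We write $r^{(k)}(x,a)$ for the mean reward under $\PP^{(k)}(x,a)$.

A policy $\pi$ may depend on the observed history and on private randomization, but it is not told the model. Its normalized value in model $k$ and the \emph{static robust value} are
\[
J_k(x,\pi):=(1-\alpha)\,\E^{(k)}_{x,\pi}\Big[\sum_{t\ge0}\alpha^t r^{(k)}(X_t,a_t)\Big],
\qquad
V(x):=\sup_\pi\min_{k}J_k(x,\pi).
\]
For unnormalized values, replace $\varepsilon$ by $\varepsilon/H$ throughout. This turns $H/\varepsilon^2$ into the usual $H^3/\varepsilon^2$.

The letters $c,C$ denote positive universal constants that may change between occurrences, and $S_0$ is a sufficiently large universal constant. Logarithms are natural unless a base is shown.

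\subsection{Specification of the learning problem}
A \emph{call} at $(x,a,k)$ returns an independent successor $y\sim\PP^{(k)}(x,a)$ and the reward $r(x,a,y)$. A learner may choose its calls adaptively and at random.

Let $\nval$ be the smallest budget of calls with which some learner returns $\widehat V$ satisfying $\|\widehat V-V\|_\infty\le\varepsilon$ with probability at least $0.9$, on every instance with the given $S,|A|,N,\alpha$. Define $\npol$ in the same way for returning a policy $\widehat\pi$ with $\min_kJ_k(x,\widehat\pi)\ge V(x)-\varepsilon$ for all $x$.

\subsection{Dynamic programming}
A Bellman equation is recovered by attaching a weight to each model. Let $\Delta$ be the probability simplex in $\R^N$ and set
\[
W(x,L):=\sup_\pi\sum_{k=1}^NL_kJ_k(x,\pi),\qquad L\in\R_+^N.
\]
For $e=(x,a,y)$ put $P_e:=(\PP^{(k)}(x,a)(y))_k$, and put $\mathbf r(x,a):=(r^{(k)}(x,a))_k$. The product $\circ$, squares, square roots and absolute values of vectors are taken coordinatewise.

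Let $\W$ be the set of functions $w:\X\times\R_+^N\to\R_+$ that are positively homogeneous of degree one and $1$-Lipschitz for $\|\cdot\|_1$ in the second argument. We use the norm $\|w\|:=\sup_{x\in\X,b\in\Delta}|w(x,b)|$ and define
\[
\Hc w(x,a,L):=(1-\alpha)\langle L,\mathbf r(x,a)\rangle+\alpha\sum_{y}w(y,L\circ P_{(x,a,y)}),\qquad \Tc w:=\max_{a}\Hc w.
\]

We also need \emph{models with signals}. In these, each transition reveals a pair $(y,\xi)\in\X\times\R^N$ whose law under model $k$ is $p_k(x,a;y,\xi)K(\xi)\dd\xi$, for a fixed probability density $K$. Policies may use the signals. The last term of $\Hc w$ then becomes $\alpha\sum_y\int w(y,L\circ p(x,a;y,\xi))K(\xi)\dd\xi$.

\begin{prop}\label{prop:DP}
With or without signals, $\Tc$ is an $\alpha$-contraction of $\W$ with fixed point $W$, and $V(x)=\min_{b\in\Delta}W(x,b)$. The same holds for state-dependent action sets.
\end{prop}

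\section{Debiased robust $Q$-iteration}\label{sec:alg}

\subsection{The algorithm and its guarantee}
The baseline is \emph{empirical robust planning}. It calls every triple $(x,a,k)$ equally often and solves the static problem for the empirical kernels and mean rewards.

\begin{prop}\label{prop:plugin}
Let $\varepsilon\in(0,1)$. With $CH(S+\log(N|A|))/\varepsilon^2$ calls per triple, empirical robust planning returns an $\varepsilon$-accurate value function and an $\varepsilon$-optimal policy with probability at least $0.95$.
\end{prop}

This planner treats sampling noise in the empirical likelihoods as information about the model. Algorithm~\ref{alg} removes most of the resulting bias in three steps.

First, it converts transition counts into observations of $\sqrt{P_e}$ whose noise is exactly Gaussian, up to an absolute value. Second, it integrates the continuation value against a signed kernel. In expectation this replaces the Gaussian noise by noise of smaller variance. Third, each iteration computes this correction only on a small random set of successors not used before. The data entering a correction are therefore independent of the function being corrected, although no new calls are made.

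For $R\ge1$, let $k_R$ and $m_R$ be the functions, and $v,C_1$ the universal constants, of Lemma~\ref{lem:kernel}. Thus $k_R$ is a probability density with variance $v/R^2$, and it is the convolution of $m_R$ with the standard normal density. For $N\le\log S/(20C_1)$, set
\begin{gather*}
R^2:=\frac{\log S}{20C_1N},\qquad \tau^2:=\frac v{R^2},\qquad K(\xi):=\prod_{k=1}^Nk_R(\xi_k),\qquad M(\xi):=\prod_{k=1}^Nm_R(\xi_k),\\
n:=\Big\lceil\frac{HS\tau^2}{\varepsilon^2}\Big\rceil,\quad \sigma^2:=\frac1{2n},\quad z:=1+S\sigma^2\tau^2,\quad q:=S^{-1/4},\quad \zeta:=\frac\varepsilon{H^2},\quad T:=1+\Big\lceil H\log\frac H\varepsilon\Big\rceil.
\end{gather*}
Let $\B\subset\Delta$ be a $\zeta$-net for $\|\cdot\|_1$ with $|\B|\le(3/\zeta)^N$.

\begin{algorithm}[h!]
\caption{Debiased robust $Q$-iteration}\label{alg}
\small
\begin{enumerate}
\item[1.] Estimate the mean rewards by averages $\bar{\mathbf r}$ of $\lceil\log(200NS|A|)/\varepsilon^2\rceil$ calls per triple.
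\item[2.] Call each triple $(x,a,k)$ an independent Poisson$(n)$ number of times. For $e=(x,a,y)$, let $Z_{e,k}$ count the successor $y$. Draw an independent chi-square variable $\chi_{e,k}$ with $1+2Z_{e,k}$ degrees of freedom and set $U_{e,k}:=\sigma\sqrt{\chi_{e,k}}$. Repeat this independently to obtain $U'_{e,k}$. Abort if this step would need more than $4nNS|A|$ calls.
\item[3.] Set $w_0:=0$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item[(a)] Mark each $e$ independently with probability $q$. Let $E_t$ contain those marked for the first time.
\item[(b)] For all $x,a$ and $b\in\B$, with $e=(x,a,y)$, compute
\begin{align*}
D_t(e,b)&:=\int w_t\big(y,b\circ(U_e+\sigma\xi)^2\big)M(\xi)\dd\xi-w_t\big(y,b\circ(U'_e)^2\big)\qquad(e\in E_t),\\
Q_{t+1}(x,a,b)&:=(1-\alpha)\langle b,\bar{\mathbf r}(x,a)\rangle+\frac\alpha z\Big[\sum_yw_t\big(y,b\circ(U'_e)^2\big)+\frac1q\sum_{y:\,e\in E_t}D_t(e,b)\Big].
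\end{align*}
\item[(c)] Let $v_{t+1}(x,b)$ be $\max_aQ_{t+1}(x,a,b)$ clipped to $[0,1]$, and set
\[
w_{t+1}(x,L):=\inf_{b\in\B,\ s\ge0}\big\{s\,v_{t+1}(x,b)+\|L-sb\|_1\big\}.
\]
\end{enumerate}
\item[4.] Output $\widehat V(x):=\min_{b\in\Delta}w_T(x,b)$, and the set $A(x)$ formed by one maximizer of $Q_T(x,\cdot,b)$ for each $b\in\B$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $S\ge S_0$, $N\le\log S/(20C_1)$, $\varepsilon\in(0,1)$ and $H\log(S|A|/\varepsilon)\le2S^{1/25}$. Algorithm~\ref{alg} makes at most
\[
C\,\frac{N^2S^2|A|H}{\varepsilon^2\log S}
\]
calls. With probability at least $0.95$, we have $\|\widehat V-V\|_\infty\le6\varepsilon$, and restricting the actions to the sets $A(x)$ lowers $V$ by at most $16\varepsilon$ at every state.
\end{thm}

\begin{rem}[Computational cost]
The theorem counts simulator calls only. The net $\B$ has size exponential in $N$, and each correction is an $N$-dimensional integral. We have not optimized the exponent $1/25$.
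\end{rem}

\subsection{The minimax sample complexity}
Recall $\kappa$ and $\mathfrak n$ from \eqref{eq:rate}.

\begin{thm}\label{thm:lower}
Let $S\ge S_0$, $2\le N\le S$, $H\ge\min\{N,\log S\}$ and $0<\varepsilon\le c\kappa$. Then $\nval\ge c\,\mathfrak n$ and $\npol\ge c\,\mathfrak n$, even if the reward function is known.
\end{thm}

Together, these bounds give our main result.

\begin{thm}\label{thm:main}
Assume the hypotheses of Theorem~\ref{thm:lower}.
\begin{itemize}
\item[(i)] If $H\log(S|A|/\varepsilon)\le S^{1/25}$, then $c\,\mathfrak n\le\nval\le C\,\mathfrak n$. If moreover $|A|\ge(CH^2/\varepsilon)^N\log S$, then also $c\,\mathfrak n\le\npol\le C\,\mathfrak n$.
\item[(ii)] If $N\ge\log S$ and $\log|A|\le S$, then both $\nval$ and $\npol$ lie between $c\,\mathfrak n$ and $C\,\mathfrak n$.
\end{itemize}
\end{thm}

\begin{rem}[Scope]
Under the hypotheses of Theorem~\ref{thm:lower} and $\log|A|\le S$, Proposition~\ref{prop:plugin} determines both complexities up to a factor $C/\kappa\le C\log S$. We leave this gap open for $N=o(\log S)$ in two cases: when the first condition in~(i) fails, and for policy learning with few actions. The lower bound does not cover $\varepsilon>c\kappa$.
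\end{rem}

\begin{rem}[Markov policies]
The extra factor $S$ is not caused by history dependence. For $N=2$, the last decision in the instances of Appendix~\ref{app:hard} is binary and can be taken directly in the signal state. The good policies can then be chosen deterministic and stationary, while \eqref{eq:blockupper} holds for all policies. So the lower bound for $N=2$ also holds for the Markov policy class of \citet{SD}.
\end{rem}

\section{A comparison with empirical robust planning}\label{sec:example}

The following example shows that the factor $1/\kappa$ in Proposition~\ref{prop:plugin} is a real loss. There is an initial state $x_0$, a set of $m=S-3$ signal states, and two absorbing states, \emph{good} and \emph{bad}. The reward is one in the good state and zero elsewhere.

In models $1$ and $2$, the process stays at $x_0$ with probability $\alpha$ and otherwise moves to a uniformly distributed signal state. There each action is a guess, $1$ or $2$. The process moves to the good state if the guess equals the model index, and to the bad state otherwise. Any further models move from $x_0$ directly to the good state. The signal carries no information, so $V(x_0)=\alpha^2/(2(1+\alpha))$.

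\begin{prop}\label{prop:example}
Let $S\ge S_0$, $\alpha\ge1/2$ and $n\ge HS$. With $n$ calls per triple, empirical robust planning overestimates $V(x_0)$ by at least $c\sqrt{HS/n}$ with probability at least $0.9$.
\end{prop}

In the rectangular example of \citet{SD}, planning is too pessimistic, because it takes a minimum of noisy means. Here it is too optimistic, because it finds a test that separates two samples from the same law.

\appendix

\section{Extension to latent MDPs}\label{app:latent}

In a latent MDP with context in hindsight, each episode draws one of $N$ unknown models from a prior, and the index of the model is revealed when the episode ends. Regret is measured against the history-dependent policy with the largest prior-averaged return. We assume that the total reward of an episode lies in $[0,1]$.

\begin{cor}\label{cor:latent}
Let $S\ge S_0$, $2\le N\le S/5$ and $K\ge NS^2|A|\log S$, and let the episodes have length at least $\log_2N+7$. For every algorithm there is a latent MDP on which its expected regret over $K$ episodes is at least
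\[
c\sqrt{NS^2|A|K/\log S}.
\]
\end{cor}

Thus the leading term $\sqrt{N\Gamma S|A|K}$ of \citet{ZWD} is optimal up to logarithms also when $\Gamma$ is of order $S$.

\section{Proofs and auxiliary results}\label{app:proofs}

\subsection{Auxiliary results}
The affinity of two laws with densities $p,p'$ is $\int\sqrt{pp'}$.

\begin{lem}\label{lem:stab}
Consider two families of $N$ models, both with signals or both without. Suppose that, for every $(x,a,k)$, their mean rewards lie in $[0,1]$ and differ by at most $\eta$, and their transition laws have affinity at least $1-\delta$. Then their values $J_k(x,\pi)$ differ by at most $\eta+\sqrt{2H\delta}$ for all $k,x,\pi$.
\end{lem}

\begin{proof}
By successive conditioning, the two laws of the history up to the action $a_t$ have affinity at least $(1-\delta)^t$. Their total variation distance is therefore at most $\sqrt{1-(1-\delta)^{2t}}\le\sqrt{2t\delta}$. Jensen's inequality gives $(1-\alpha)\sum_t\alpha^t\sqrt{2t\delta}\le\sqrt{2H\delta}$.
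\end{proof}

\begin{lem}\label{lem:kernel}
There are $v,C_1>0$ such that for every $R\ge1$ there are even Schwartz functions $k_R\ge0$ and $m_R$, both with integral one, such that $k_R$ is the convolution of $m_R$ with the standard normal density and
\[
\int s^2k_R(s)\dd s=\frac v{R^2},\qquad\int(1+s^2)|m_R(s)|\dd s\le e^{C_1R^2}.
\]
\end{lem}

\begin{proof}
Fix a smooth even real function $h$ supported in $[-\frac12,\frac12]$ with $\int h^2=1$. Then $\psi:=h*h$ is supported in $[-1,1]$ and is the characteristic function of an even Schwartz probability density. Let $v$ be its variance. Let $k_R$ and $m_R$ have Fourier transforms $\psi(\omega/R)$ and $g(\omega):=\psi(\omega/R)e^{\omega^2/2}$. Only the last bound needs proof. It follows from $(1+s^4)|m_R(s)|\le\int(|g|+|g^{(4)}|)\le CR^5e^{R^2/2}$.
\end{proof}

Call a set or measure in $\R^d$ \emph{invariant} if it is preserved by $\theta\mapsto-\theta$ and by cyclic shifts of the coordinates. The factor $d$ in the next lemma is the source of the quadratic dependence on $N$.

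\begin{lem}\label{lem:moments}
For all integers $1\le d\le D$ there are a nonempty invariant set $\Cc\subset\{\pm1\}^d$ and invariant probability measures $\mu_+,\mu_-$ on $[-1,1]^d$ with the same moments up to total degree $2D$, such that
\[
\gamma:=\int f\dd\mu_+-\int f\dd\mu_-\ge c\,\frac dD,\qquad\text{where } f(\theta):=\max_{u\in\Cc}\frac{\langle u,\theta\rangle}d.
\]
\end{lem}

\begin{proof}
\emph{Step 1: low degrees.} We find $\Cc$, an integer $d'\ge1$ with $cd\le d'\le d$, and an invariant signed measure $\nu$ on $[-1,1]^d$ of norm $2$ that annihilates all polynomials of degree less than $2d'$ and has $\int f\dd\nu\ge1/2$.

For $d$ below a universal constant, take $d'=1$, $\Cc=\{\pm(1,\dots,1)\}$ and $\nu=\mathrm{Unif}(\Cc)-\delta_0$.

For larger $d$, take $d'=\lceil d/100\rceil$. Given $u\in\{\pm1\}^d$, Hoeffding's inequality shows that at most a fraction $e^{-d/8}$ of the cube has inner product greater than $d/2$ with $u$. An orbit under sign change and cyclic shifts has at most $2d$ points. We can therefore greedily choose at least $e^{d/8}/(2d)$ orbits $O_l$ such that points of different orbits have inner product at most $d/2$.

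On the cube, the polynomials of degree less than $2d'$ form a space of dimension at most $(ed/(2d'))^{2d'}\le(50e)^{d/50+2}\le Ce^{d/10}$. For large $d$ this is less than the number of orbits. Hence some nonzero $\nu=\sum_lc_l\mathrm{Unif}(O_l)$ annihilates these polynomials. Scale it so that its positive and negative parts have mass one, and let $\Cc$ be the union of the orbits with $c_l>0$. Then $f=1$ on $\Cc$ and $f\le1/2$ on the other chosen orbits.

\emph{Step 2: high degrees.} Let $P\in\operatorname{span}\{t^{2j}:d'\le j\le D\}$ and $\eta:=\max_{[0,1]}|P(t)-t|$. The odd polynomial $g(t)=P(t)/t$ has degree less than $2D$ and vanishes at $0$ to order at least $l:=2d'-1$. Let $\|g\|$ be its maximum modulus on $[-1,1]$. Taylor's formula and Bernstein's inequality for the trigonometric polynomial $g(\sin\phi)$ give
\[
|g(\sin\phi)|\le\|g\|\frac{(2D|\phi|)^l}{l!}\le\|g\|\Big(\frac{2eD|\phi|}l\Big)^l\le\frac{\|g\|}4\qquad\text{for }|\phi|\le\phi_0:=\frac l{8eD}.
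\]
Put $t_0:=\sin\phi_0\ge cd/D$. The maximum of $|g|$ is attained on $[t_0,1]$, so $\|g\|\le1+\eta/t_0$. Consequently $1-\eta/t_0\le g(t_0)\le(1+\eta/t_0)/4$, which gives $\eta\ge3t_0/5$.

By the Hahn--Banach theorem, there is a signed measure $\lambda$ of norm one on $[0,1]$ with $\int t\dd\lambda\ge3t_0/5$ and $\int t^{2j}\dd\lambda=0$ for $d'\le j\le D$.

\emph{Step 3: the product.} Let $\mu$ be the image of $\lambda\otimes\nu$ under $(t,u)\mapsto tu$. It is invariant and has norm at most $2$. It annihilates every monomial of degree at most $2D$: odd degrees by invariance, degrees below $2d'$ by Step~1, and the remaining degrees by Step~2. Since $f$ is positively homogeneous, $\int f\dd\mu=\int t\dd\lambda\int f\dd\nu\ge3t_0/10$. The two Jordan parts of $\mu$ are invariant and have equal mass, at most one. Normalizing them gives $\mu_\pm$.
\end{proof}

\subsection{Proofs of the upper bounds}

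\begin{proof}[Proof of Proposition~\ref{prop:DP}]
Each model has total transition mass one. Hence $\Tc$ preserves $\W$ and, by homogeneity, is an $\alpha$-contraction. The identity $\Tc W=W$ is the Bellman equation of Bayesian control, written for unnormalized posteriors \citep[Chapter~5]{BRi}. Indeed, conditioning on the first action and observation shows by induction that $\Tc^t0$ is the optimal weighted reward over $t$ steps, which is within $\alpha^t$ of $W$.

Policies can be mixed, so the set of vectors $(J_k(x,\pi))_k$ is convex and bounded. The minimax theorem gives the formula for $V$; compare \citet[Theorem~7]{BR}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
Let $\widehat p$ be the empirical law of $n$ samples from a law $p$ on $S$ points. \citet{Ag} proves $\E\exp(t\,\mathrm{KL}(\widehat p\|p))\le(1-t/n)^{-(S-1)}$ for $0\le t<n$. Take $t=n/2$ and apply a union bound. With probability at least $0.99$, all $NS|A|$ divergences are at most $C(S+\log(N|A|))/n$. One minus the affinity is at most half the divergence.

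Hoeffding's inequality controls the mean rewards. Lemma~\ref{lem:stab} then shows that, with probability at least $0.95$, every $J_k(x,\pi)$ is estimated within $\varepsilon/3$. Return the empirical robust value and an empirically $\varepsilon/3$-optimal policy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\ell:=\log(S|A|/\varepsilon)$. Since $\tau^2=20C_1vN/\log S$ and $\ell\le2S^{1/25}$, the number of calls is as stated. The probability of aborting is at most $0.01$ by Chebyshev's inequality, so we analyse the algorithm without this rule. With probability at least $0.99$, all reward estimates are within $\varepsilon$.

\medskip\noindent\emph{Step 1: Gaussian observations.}
The counts $Z_{e,k}$ are independent Poisson variables with means $nP_{e,k}$. Hence $\chi_{e,k}$ is noncentral chi-square with one degree of freedom and noncentrality $2nP_{e,k}$. Writing $\varphi_e:=\sqrt{P_e}$, we may therefore assume that
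\[
U_e=|\varphi_e+\sigma G_e|,\qquad U'_e=|\varphi_e+\sigma G'_e|,
\]
with independent standard Gaussian vectors $G_e,G'_e$. The event $\mathcal E:=\{\max_{e,k}(G'_{e,k})^2\le C\ell\}$ has probability at least $0.99$.

Fix $w\in\W$. The function $u\mapsto\int w(y,b\circ(u+\sigma\xi)^2)M(\xi)\dd\xi$ is even in each coordinate, so the absolute values in $U_e$ can be dropped. Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:mean}
\E\int w\big(y,b\circ(U_e+\sigma\xi)^2\big)M(\xi)\dd\xi=\int w\big(y,b\circ(\varphi_e+\sigma\xi)^2\big)K(\xi)\dd\xi.
\end{equation}

\medskip\noindent\emph{Step 2: a nearby control problem.}
Consider the models with signals that have mean rewards $\bar{\mathbf r}$ and
\[
p_k(x,a;y,\xi):=(\varphi_{e,k}+\sigma\xi_k)^2/z.
\]
These define probability laws, because $\sum_y\int(\varphi_{e,k}+\sigma\xi_k)^2K(\xi)\dd\xi=1+S\sigma^2\tau^2=z$. Denote their operators and fixed point by $\widetilde\Hc,\widetilde\Tc,\widetilde W$.

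Equip the true models with independent signals of density $K$. Such signals act as private randomization and do not change $W$. The affinity between the two transition laws at $(x,a,k)$ is
\[
z^{-1/2}\sum_y\int\varphi_{e,k}|\varphi_{e,k}+\sigma\xi_k|K(\xi)\dd\xi\ge z^{-1/2}\ge1-\frac{S\tau^2}{4n}\ge1-\frac{\varepsilon^2}{4H}.
\]
When the reward estimates are accurate, Lemma~\ref{lem:stab} yields
\begin{equation}\label{eq:bias}
\|\widetilde W-W\|\le2\varepsilon.
\end{equation}
The same bound holds under any restriction of the action sets.

\medskip\noindent\emph{Step 3: the error of one update.}
We show that, with probability at least $0.98$,
\begin{equation}\label{eq:update}
|Q_{t+1}(x,a,b)-\widetilde\Hc w_t(x,a,b)|\le\zeta\qquad\text{for all }t<T,\ x\in\X,\ a\in A,\ b\in\B.
\end{equation}
By construction $w_t\in\W$. Fix $t,x,a,b$, and call $e$ \emph{old} if it was marked before iteration $t$. Let $\mathcal G_t$ be generated by $\bar{\mathbf r}$, all $G'_e$, the earlier marks, and $G_e$ for old $e$. Then $w_t$ and $\mathcal E$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the current marks and the remaining $G_e$ are independent and have their original laws.

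Define
\[
\overline D_y:=\int w_t\big(y,b\circ(\varphi_e+\sigma\xi)^2\big)K(\xi)\dd\xi-w_t\big(y,b\circ(U'_e)^2\big).
\]
By homogeneity of $w_t$,
\begin{equation}\label{eq:split}
Q_{t+1}(x,a,b)-\widetilde\Hc w_t(x,a,b)=\frac\alpha z\Big[\sum_{y:\,e\text{ not old}}\Big(\frac{\mathbf 1_{\{e\in E_t\}}}qD_t(e,b)-\overline D_y\Big)-\sum_{y:\,e\text{ old}}\overline D_y\Big].
\end{equation}
Given $\mathcal G_t$, the terms of the first sum are independent, and they are centered by \eqref{eq:mean}.

Put $s_y:=\sum_kb_k(\sigma\varphi_{e,k}+\sigma^2)$ and $\beta:=\sigma\sqrt S+\sigma^2S$. Since $\sum_y\varphi_{e,k}^2=1$ and $\sigma^2S\le C\varepsilon^2\log S$, we have
\[
\sum_ys_y\le\beta,\qquad\Big(\sum_ys_y^2\Big)^{1/2}\le\frac\beta{\sqrt S},\qquad\beta\le C\varepsilon\ell.
\]
Next, $|U_{e,k}+\sigma\xi_k-\varphi_{e,k}|\le\sigma(|G_{e,k}|+|\xi_k|)$, so
\[
|(U_{e,k}+\sigma\xi_k)^2-\varphi_{e,k}^2|\le C(\sigma\varphi_{e,k}+\sigma^2)(1+G_{e,k}^2)(1+\xi_k^2).
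\]
The same bound holds for $U'$ and $G'$ with $\xi=0$. We also have $\int M=1$ and $\int(1+\xi_k^2)|M|\le e^{C_1NR^2}=S^{1/20}$. The Lipschitz property of $w_t$ now gives
\[
|D_t(e,b)|\le CS^{1/20}\sum_kb_k(\sigma\varphi_{e,k}+\sigma^2)\big(1+G_{e,k}^2+(G'_{e,k})^2\big).
\]
On $\mathcal E$, the term with index $y$ in the first sum of \eqref{eq:split} thus has conditional sub-exponential norm at most $CS^{1/20}\ell s_y/q$. Applying the same bound and \eqref{eq:mean} to an independent copy of $G_e$ gives $|\overline D_y|\le CS^{1/20}\ell s_y$ for every $y$.

Let $u\ge1$. Bernstein's inequality \citep[Theorem~2.8.1]{Ve} bounds a sum of independent centered variables by $Cu$ times the Euclidean norm of their sub-exponential norms, except with probability $2e^{-u}$. So the first sum is at most $CS^{1/20}\ell\beta u/(q\sqrt S)$ in absolute value. Each $e$ is old independently with probability at most $qT$. Hoeffding's inequality therefore gives $\sum_{y:\,e\text{ old}}s_y\le qT\beta+u\beta/\sqrt S$, except with probability $e^{-u}$.

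We have $T\le CH\ell$ and $\log(TS|A||\B|)\le C\ell^2$. Take $u=C\ell^2$ and apply a union bound. On $\mathcal E$, outside an event of probability $0.01$, all errors in \eqref{eq:update} are at most
\[
CS^{1/20}\ell\beta S^{-1/4}(u+T)\le C\varepsilon H\ell^4S^{-1/5}\le C\zeta(H\ell)^4S^{-1/5}\le C\zeta S^{-1/25}.
\]
This is at most $\zeta$ for $S\ge S_0$.

\medskip\noindent\emph{Step 4: propagation.}
Assume \eqref{eq:bias} and \eqref{eq:update}. Fix $x$ and put $F:=\widetilde\Tc w_t(x,\cdot)$. Since $0\le F\le1$ on $\Delta$, we have $|v_{t+1}(x,\cdot)-F|\le\zeta$ on $\B$.

Let $L\in\Delta$. Choosing $s=1$ and a nearest $b\in\B$ shows $w_{t+1}(x,L)\le F(L)+3\zeta$. For $s\le2$, every expression in the infimum is at least $F(sb)-2\zeta+\|L-sb\|_1\ge F(L)-2\zeta$. For $s>2$ it is at least $1\ge F(L)$. Hence $\|w_{t+1}-\widetilde\Tc w_t\|\le3\zeta$, and contraction gives
\[
\|w_t-\widetilde W\|\le\alpha^t+3H\zeta\le4\varepsilon/H\qquad\text{for }t\in\{T-1,T\}.
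\]
With \eqref{eq:bias} and Proposition~\ref{prop:DP}, this proves $\|\widehat V-V\|_\infty\le6\varepsilon$.

Moreover, $|Q_T-\widetilde\Hc\widetilde W|\le5\varepsilon/H$ on $\B$. By the Lipschitz property, for every $b\in\Delta$,
\[
\max_{a\in A(x)}\widetilde\Hc\widetilde W(x,a,b)\ge\widetilde W(x,b)-10\varepsilon/H-2\zeta\ge\widetilde W(x,b)-12\varepsilon/H.
\]
By contraction, restricting to the sets $A(x)$ lowers $\widetilde W$ by at most $12\varepsilon$. Applying \eqref{eq:bias} with and without the restriction shows that it lowers $W$, and hence $V$, by at most $16\varepsilon$. The total failure probability is at most $0.04$.
\end{proof}

\subsection{The hard instances}\label{app:hard}
Let $S\ge S_0$, $D:=\lceil\log S\rceil$ and $m:=\lfloor S/8\rfloor$. The construction has parameters $p,\rho\in(0,1]$ and an integer $1\le d\le\frac12\min\{N,\log S\}$ such that $B:=\lfloor N/(2d)\rfloor\le S/10$. Take $\Cc,f,\mu_\pm,\gamma$ from Lemma~\ref{lem:moments} and put $F_\pm:=\int f\dd\mu_\pm$.

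Models are indexed by $(j,i,\varsigma)$, with \emph{block} $j\le B$, coordinate $i\le d$ and sign $\varsigma=\pm1$. Any remaining models are copies of the first, and calls to them count as calls to the first.

There are $G:=\lfloor S/(10B)\rfloor$ \emph{groups} of states. Each consists of a start state $g$, $B$ label states, and a binary tree of depth $h:=\lceil\log_2B\rceil$ whose leaves we call \emph{decision states}. All groups share $2m$ signal states $(y,s)$ with $y\le m$ and $s=\pm1$, a second binary tree of depth $d$, and absorbing good and bad states. The leaves of the second tree are labelled by elements of $\Cc$, each element occurring at least once. This uses at most $S/2+S/4+2^{d+1}+1\le S$ states. Unused states are absorbing. The reward is one in the good state and zero elsewhere.

In model $(j,i,\varsigma)$ the process moves as follows.
\begin{enumerate}
\item From $g$ it moves to the $j$th label state and then to the root of the group's tree. In both trees, the action determines the child.
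\item At a decision state $x$ under action $a$, it stays with probability $1-p$, and it moves to $(y,s)$ with probability
\[
\frac p{2m}\big(1+\rho s\varsigma\,\theta_{y,i}\big).
\]
The vectors $\theta_1,\dots,\theta_m\in[-1,1]^d$ are unknown parameters of the \emph{row} $(j,x,a)$.
\item From a signal state it moves to the root of the second tree. From a leaf labelled $u$ it moves to the good state with probability $(1+\varsigma u_i)/2$, and otherwise to the bad state.
\end{enumerate}
A \emph{cell} $\mathsf c=(g,j)$ consists of the $n_r:=2^h|A|\ge2$ rows $(j,x,a)$ with $x$ in group $g$.

\medskip\noindent\emph{Values.}
The time $\mathsf t\ge1$ spent at the decision state is geometric with parameter $p$, whatever the policy and the model. Put $c_\alpha:=\E\alpha^{4+h+d+\mathsf t}$. For a policy $\pi$ and a row $\iota$ of the cell $(g,j)$, let
\[
\omega_\pi(\iota):=\E\big[\alpha^{\mathsf t}\mathbf 1\{\text{the process leaves the decision state through }\iota\}\big]\big/\E\alpha^{\mathsf t},
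\]
for the process started at $g$ in block $j$. These weights sum to one on the cell. They depend neither on $(i,\varsigma)$ nor on the unknown parameters.

The average of $(1+\rho s\varsigma\theta_{y,i})(1+\varsigma u_i)$ over $(i,\varsigma)$ equals $1+\rho s\langle u,\theta_y\rangle/d\le1+\rho f(\theta_y)$. With $F(\iota):=\frac1m\sum_yf(\theta_y)$, every policy therefore satisfies
\begin{equation}\label{eq:blockupper}
\frac1{2d}\sum_{i,\varsigma}J_{(j,i,\varsigma)}(g,\pi)\le\frac{c_\alpha}2\Big(1+\rho\sum_{\iota\in(g,j)}\omega_\pi(\iota)F(\iota)\Big).
\end{equation}

Conversely, let $\bar u(\theta)$ be the average of the maximizers in the definition of $f(\theta)$, and let $f_i(\theta):=\theta_i\bar u_i(\theta)\in[-1,1]$. Then $f=\frac1d\sum_if_i$, and invariance gives $\int f_i\dd\mu_\pm=F_\pm$ for all $i$. Consider the policy that, after label $j$, uses a fixed row until it leaves, and after signal $(y,s)$ selects the leaf $su$ for a uniformly chosen maximizer $u$ at $\theta_y$. Its value is
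\begin{equation}\label{eq:blocklower}
J_{(j,i,\varsigma)}(g,\pi)=\frac{c_\alpha}2\Big(1+\frac\rho m\sum_yf_i(\theta_y)\Big).
\end{equation}

\medskip\noindent\emph{Priors.}
Let $\bar\mu_\pm$ be $\mu_\pm^{\otimes m}$ conditioned on the event that $|\frac1m\sum_yf_i(\theta_y)-F_\pm|\le\gamma/10$ for all $i$. By Chebyshev's inequality, the excluded event has probability at most $100d/(m\gamma^2)\le C(\log S)^2/S$.

Under the prior $\mathsf P$, each cell $\mathsf c$ independently selects a uniform \emph{special row} $\iota_{\mathsf c}$. The special rows are drawn from $\bar\mu_+$ and the others from $\bar\mu_-$, independently. The prior $\mathsf P_{\mathsf c}$ is the same, except that the row $\iota_{\mathsf c}$ is also drawn from $\bar\mu_-$. By \eqref{eq:blocklower} and \eqref{eq:blockupper},
\begin{equation}\label{eq:values}
V(g)\ge\frac{c_\alpha}2\Big(1+\rho F_+-\frac{\rho\gamma}{10}\Big)\ \text{ under }\mathsf P,\qquad
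V(g)\le\frac{c_\alpha}2\Big(1+\rho F_-+\frac{\rho\gamma}{10}\Big)\ \text{ under }\mathsf P_{(g,j)}.
\end{equation}
Under $\mathsf P$, the block average in \eqref{eq:blockupper} falls short of the first bound in \eqref{eq:values} by at least
\begin{equation}\label{eq:loss}
\frac{c_\alpha\rho\gamma}2\big(0.8-\omega_\pi(\iota_{\mathsf c})\big),\qquad\mathsf c=(g,j).
\end{equation}

The \emph{transcript} of a learner consists of its random seed, its calls and their answers.

\begin{lem}\label{lem:hide}
Suppose that a learner makes at most $10^{-8}BS^2|A|D/(p\rho^2)$ calls at decision states. Let $\mathrm{TV}_{\mathsf c}$ be the total variation distance between the laws of $(\iota_{\mathsf c},\text{transcript})$ under $\mathsf P$ and $\mathsf P_{\mathsf c}$. Then the average of $\mathrm{TV}_{\mathsf c}$ over the cells is at most $0.03$. If the learner returns a policy $\widehat\pi$, the average of $\E_{\mathsf P}\,\omega_{\widehat\pi}(\iota_{\mathsf c})$ is at most $0.53$.
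\end{lem}

\begin{proof}
Put $\delta:=0.01$ and $n_*:=\lfloor Dm/(20p\rho^2)\rfloor\ge DS/(400p\rho^2)$. Since $Gn_r\ge S|A|/20$, the budget is at most $\delta^2GBn_rn_*$.

\emph{Step 1: one row.} Fix $\mathsf c$ and condition on $\iota_{\mathsf c}$. Stop the learner when it attempts an $(n_*+1)$st call to this row, counting calls to all models of its block. We show that the stopped transcripts under $\mathsf P$ and $\mathsf P_{\mathsf c}$ are within total variation distance $\delta$.

Fix $y$ and all parameters except the vector $\theta=\theta_y$ of this row. Suppose that the $l$th call to the row uses the model $(j,i_l,\varsigma_l)$. Set $Y_l:=s\varsigma_l$ if it returns $(y,s)$, and $Y_l:=0$ if it returns another state or never occurs. Relative to $\theta=0$, the stopped transcript has likelihood ratio
\[
\prod_{l\le n_*}(1+\rho Y_l\theta_{i_l}).
\]
Under $\theta=0$, given the past including the choice of the $l$th call, $Y_l$ has mean zero and second moment at most $p/m$.

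Let $\Lambda_{l,k}$ be the part of degree $k$ in $\theta$ of the product of the first $l$ factors. Then $\Lambda_{l,k}=\Lambda_{l-1,k}+\rho Y_l\theta_{i_l}\Lambda_{l-1,k-1}$. Taking expectations under $\theta=0$ gives
\[
\E\Lambda_{l,k}^2\le\E\Lambda_{l-1,k}^2+\frac{\rho^2p}m\,\E\Lambda_{l-1,k-1}^2.
\]
By induction, for every $\theta\in[-1,1]^d$ and $k>2D$,
\[
\E\Lambda_{n_*,k}^2\le\binom{n_*}k\Big(\frac{\rho^2p}m\Big)^k\le\Big(\frac{eD}{20k}\Big)^k\le e^{-2k}.
\]
For each transcript, the terms of degree at most $2D$ have equal integrals under $\mu_+$ and $\mu_-$. Changing the law of $\theta_y$ from $\mu_+$ to $\mu_-$ therefore changes the law of the stopped transcript by at most $\sum_{k>2D}e^{-k}\le S^{-2}$. Make this change for one $y$ at a time, and account for the conditioning in $\bar\mu_\pm$. The total distance is at most $1/S+C(\log S)^2/S\le\delta$.

\emph{Step 2: finding the row.} Let $\mathcal A_{\mathsf c}$ be the event that the unstopped learner makes more than $\delta n_rn_*$ calls in $\mathsf c$. There are $GB$ cells, so the average of $\mathsf P(\mathcal A_{\mathsf c})$ is at most $\delta$.

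Let $\mathcal S_{\mathsf c}$ be the event that the learner is stopped after at most $\delta n_rn_*$ calls in $\mathsf c$. At most $\delta n_r$ rows receive $n_*$ or more of the first $\delta n_rn_*$ calls in $\mathsf c$. Under $\mathsf P_{\mathsf c}$, the row $\iota_{\mathsf c}$ is uniform and independent of the unstopped transcript. Hence $\mathsf P_{\mathsf c}(\mathcal S_{\mathsf c})\le\delta$.

Let $\mathcal F$ be any event determined by $(\iota_{\mathsf c},\text{transcript})$. Then $\mathcal F\subset\mathcal A_{\mathsf c}\cup\mathcal F'$, where $\mathcal F':=(\mathcal F\cap\{\text{never stopped}\})\cup\mathcal S_{\mathsf c}$ is determined by $\iota_{\mathsf c}$ and the stopped transcript. Step~1 gives
\[
\mathsf P(\mathcal F)\le\mathsf P(\mathcal A_{\mathsf c})+\mathsf P_{\mathsf c}(\mathcal F')+\delta\le\mathsf P(\mathcal A_{\mathsf c})+\mathsf P_{\mathsf c}(\mathcal F)+2\delta.
\]
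This proves the first assertion. The second follows because $\E_{\mathsf P_{\mathsf c}}\,\omega_{\widehat\pi}(\iota_{\mathsf c})=1/n_r\le1/2$.
\end{proof}

\subsection{Proofs of the lower bounds and of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $d:=\lfloor\frac12\min\{N,\log S\}\rfloor$ and $p:=1-\alpha$. Then $N/(4d)\le B\le S/10$, $d/D\ge\kappa/8$ and $\gamma\ge c\kappa$.

The assumption on $H$ gives $H\ge2$, $d\le H/2$ and $h\le\log_2N\le3H/2$. Since $\alpha^H\ge1/4$, it follows that $c_\alpha=\alpha^{5+h+d}/(1+\alpha)\ge2^{-10}$. Put $\rho:=20\varepsilon/(c_\alpha\gamma)$, which is at most one when $\varepsilon\le c\kappa$. The budget in Lemma~\ref{lem:hide} is then at least
\[
c\,\frac Nd\,S^2|A|\,DH\,\frac{d^2}{D^2\varepsilon^2}\ge c\,\mathfrak n.
\]
Consider a learner within this budget.

The two bounds in \eqref{eq:values} differ by $0.4c_\alpha\rho\gamma=8\varepsilon$. A learner that estimates $V$ within $\varepsilon$ with probability $0.9$ would therefore give $\mathrm{TV}_{\mathsf c}\ge0.8$ for every cell. This contradicts Lemma~\ref{lem:hide}.

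The worst-case value of a policy is at most each of its block averages. By \eqref{eq:loss}, an $\varepsilon$-optimal policy under $\mathsf P$ thus has $\omega_{\widehat\pi}(\iota_{\mathsf c})\ge0.7$ in every cell. Success with probability $0.9$ would give $\E_{\mathsf P}\,\omega_{\widehat\pi}(\iota_{\mathsf c})\ge0.63$, again contradicting Lemma~\ref{lem:hide}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Theorem~\ref{thm:lower}. In both parts, $\log(N|A|)\le2S$. In~(ii), and in~(i) when $N>\log S/(20C_1)$, we have $\kappa\ge c$, so Proposition~\ref{prop:plugin} gives both upper bounds.

In the remaining case of~(i), apply Theorem~\ref{thm:upper} with accuracy $\varepsilon/32$. This bounds $\nval$. To obtain a policy, apply Proposition~\ref{prop:plugin} with fresh calls and accuracy $\varepsilon/2$ to the action sets $A(x)$. These have at most $(96H^2/\varepsilon)^N$ elements, so the extra cost is at most $CNS^2(96H^2/\varepsilon)^NH/\varepsilon^2$. Under the condition on $|A|$, this is at most $C\,\mathfrak n$.
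\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:latent}]
Use the hard instances with $d=p=1$, so that $B=\lfloor N/2\rfloor\le S/10$ and $\gamma\ge c/\log S$. Let the good state lead to the bad state, so that its reward is paid once. Draw the start state uniformly among the groups and the model uniformly among the $2B$ indexed models. Then \eqref{eq:blockupper}, \eqref{eq:blocklower} and \eqref{eq:loss} hold for the episode return with $c_\alpha=1$. Set $\rho^2:=10^{-8}BS^2|A|D/K\le1$.

The $K$ episodes, including the revealed indices, can be simulated with $K$ calls at decision states. Apply Lemma~\ref{lem:hide} to the learner that returns the policy of a uniformly chosen episode. Averaging \eqref{eq:loss} over the cells shows that the expected regret under $\mathsf P$ is at least
\[
K\,\frac{\rho\gamma}2\,(0.8-0.53)\ge c\sqrt{NS^2|A|K/\log S}.\qedhere
\]
\end{proof}

\subsection{Proof for the comparison with planning}

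\begin{proof}[Proof of Proposition~\ref{prop:example}]
Put $p=1-\alpha$ and fix an action at $x_0$. Let $Z_k(y)$ count the signal $y$ in the sample from model $k\in\{1,2\}$. Set $\Sigma_k:=\sum_yZ_k(y)$ and $Y_y:=Z_1(y)-Z_2(y)$.

We have $\E Y_y^2\ge np/m\ge1$ and $\E Y_y^4\le3(\E Y_y^2)^2+\E Y_y^2\le4(\E Y_y^2)^2$. H\"older's inequality gives $\E|Y_y|\ge\frac12\sqrt{np/m}$. By the Efron--Stein inequality, $\sum_y|Y_y|$ has variance at most $8np$. Hence, with probability at least $0.9$,
\[
\sum_y|Y_y|\ge\big(\tfrac12\sqrt m-C\big)\sqrt{np},\qquad|\Sigma_k-np|\le C\sqrt{np}\quad(k=1,2).
\]
Let $g(y):=\operatorname{sign}Y_y$, and let $\bar g$ be its mean with weights $Z_1+Z_2$. Consider the policy that guesses model $1$ with probability $\frac12+\frac14(g(y)-\bar g)$. Its empirical value in model $k\in\{1,2\}$ is
\[
\frac{\alpha^2}{np+\alpha\Sigma_k}\Big[\frac{\Sigma_k}2+\frac18\Big(\sum_y|Y_y|-\bar g\,(\Sigma_1-\Sigma_2)\Big)\Big]\ge V(x_0)+\frac{c\sqrt m-C}{\sqrt{np}}.
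\]
In every other model its value is $\alpha\ge V(x_0)+3/8$. The claim follows for $S\ge S_0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Agrawal(2020)]{Ag} R.~Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem[Azar et~al.(2013)]{AMK} M.~G. Azar, R.~Munos and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.
\bibitem[B\"auerle and Rieder(2011)]{BRi} N.~B\"auerle and U.~Rieder. \emph{Markov Decision Processes with Applications to Finance}. Springer, 2011.
\bibitem[Blanc(2023)]{Bl} G.~Blanc. Subsampling suffices for adaptive data analysis. \emph{STOC}, 2023.
\bibitem[Bordais and Raskin(2026)]{BR} B.~Bordais and J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938, 2026.
\bibitem[Cai and Low(2011)]{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
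\bibitem[Han et~al.(2018)]{HJLWWY} Y.~Han, J.~Jiao, C.-Z. Lee, T.~Weissman, Y.~Wu and T.~Yu. Entropy rate estimation for Markov chains with large state space. \emph{NeurIPS}, 2018.
\bibitem[Iyengar(2005)]{Iy} G.~N. Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.} 30, 2005.
\bibitem[Jiao et~al.(2018)]{JHW} J.~Jiao, Y.~Han and T.~Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem[Jin et~al.(2020)]{JKSY} C.~Jin, A.~Krishnamurthy, M.~Simchowitz and T.~Yu. Reward-free exploration for reinforcement learning. \emph{ICML}, 2020.
\bibitem[Kwon et~al.(2021)]{KECM} J.~Kwon, Y.~Efroni, C.~Caramanis and S.~Mannor. RL for latent MDPs: regret guarantees and a lower bound. \emph{NeurIPS}, 2021.
\bibitem[Lee et~al.(2023)]{LADZ} J.~N. Lee, A.~Agarwal, C.~Dann and T.~Zhang. Learning in POMDPs is sample-efficient with hindsight observability. \emph{ICML}, 2023.
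\bibitem[Lepski et~al.(1999)]{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem[Nilim and El~Ghaoui(2005)]{NE} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.} 53, 2005.
\bibitem[Raskin and Sankur(2014)]{RS} J.-F. Raskin and O.~Sankur. Multiple-environment Markov decision processes. \emph{FSTTCS}, 2014.
\bibitem[Sester and Decker(2024)]{SD} J.~Sester and C.~Decker. Q-learning under finite model uncertainty. arXiv:2407.04259, 2024.
\bibitem[Sidford et~al.(2020)]{SWYY} A.~Sidford, M.~Wang, L.~F. Yang and Y.~Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. \emph{AISTATS}, 2020.
\bibitem[Stefanski and Carroll(1990)]{SC} L.~A. Stefanski and R.~J. Carroll. Deconvoluting kernel density estimators. \emph{Statistics} 21, 1990.
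\bibitem[Steimle et~al.(2021)]{SKD} L.~N. Steimle, D.~L. Kaufman and B.~T. Denton. Multi-model Markov decision processes. \emph{IISE Transactions} 53, 2021.
\bibitem[Valiant and Valiant(2011)]{VV} G.~Valiant and P.~Valiant. The power of linear estimators. \emph{FOCS}, 2011.
\bibitem[Vershynin(2018)]{Ve} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Zhou et~al.(2023)]{ZWD} R.~Zhou, R.~Wang and S.~S. Du. Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. \emph{ICML}, 2023.
\bibitem[Zurek and Chen(2026)]{ZC} M.~Zurek and Y.~Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\end{thebibliography}
\end{document}
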